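# Polynomial-Time Approximation Schemes for MDPs with Energy-Parity Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run of an energy-parity MDP fails if it exhausts its energy or violates a parity condition. Mayr, Schewe, Totzke and Wojtczak decide in pseudo-polynomial time whether the optimal failure probability $u$ is zero. The known methods for approximating a non-zero $u$ take at least exponential time.

We consider finite MDPs with one energy counter and all numbers in binary. We compute a number between $u$ and $(1+\varepsilon)u+\tau$, and a randomised finite-memory strategy that meets this bound, in time polynomial in the size of the MDP, $1/\varepsilon$ and $\log(1/\tau)$.

In pseudo-polynomial time the term $\tau$ can be removed, which makes the limit-sure problem a special case. Unless $\mathsf P=\mathsf{NP}$, it cannot be removed in polynomial time, and the dependence on $1/\varepsilon$ cannot be made logarithmic.

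## I. Introduction

**Context.** A Markov decision process (MDP) describes a controller that acts in a random environment. A controller that runs on a battery can fail in two ways: the battery may run empty, or the behaviour may violate the specification. Energy-parity objectives [2] exclude both. Each transition changes an energy level by an integer, this level must never be negative, and the least priority seen infinitely often must be even.

**Our Focus and Motivation.** We study the optimal probability $u(s,k)$ of failing this objective from state $s$ with initial energy $k$. For a reliable system this number is small, but it is seldom zero, and the difference between $10^{-6}$ and $10^{-12}$ matters. We therefore want to compute it with a small *relative* error.

**Status Quo.** Mayr, Schewe, Totzke and Wojtczak [1] proved that the *limit-sure problem*, whether $u(s,k)=0$, is in $\mathsf{NP}\cap\mathsf{coNP}$ and solvable in pseudo-polynomial time. When the answer is yes, finite-memory strategies fail with arbitrarily small probability. They obtained the same complexity bounds for almost-sure winning, and left quantitative questions open.

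Exact quantitative questions are at least as hard as the Positivity problem for linear recurrences [4], [6]. Approximation is possible but has been expensive. Without parity and with unit costs, Brázdil, Brožek, Etessami and Kučera [5] achieve an additive error in exponential time, and leave open whether polynomial time is possible. The closest result to ours is by Dantam and Mayr [4], who treat energy-parity objectives, even in turn-based stochastic games. They achieve an additive error in 2-NEXPTIME for unary costs, and with one more exponential for binary costs. Both papers cut the counter off at a high level and solve the resulting finite system. Already for MDPs with unit costs, that level has to be exponential (Example 1).

**Our contributions** concern finite MDPs with one energy counter.

*1)* We approximate $u$ up to a factor $1+\varepsilon$ plus an additive term $\tau$, for all states and initial energies at once. The time is polynomial in the size of the MDP, $1/\varepsilon$ and $\log(1/\tau)$, with costs and probabilities in binary. In the same time we construct randomised strategies that meet the bound and use polynomially many bits of memory.

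*2)* If the costs and the initial energy are in unary, we obtain a pure factor $1+\varepsilon$. This extends the limit-sure theorem of [1] from testing whether $u$ vanishes to approximating $u$, still in pseudo-polynomial time.

*3)* We prove that exponentially small additive errors are NP-hard to achieve, and so are constant factors when the costs or the initial energy are in binary.

Our algorithm keeps an estimate that is accurate if the controller is granted $h$ extra units of energy, and repeatedly halves $h$. Only energy levels near a jump of the estimate need attention. There can be exponentially many of them. However, discarding a small random amount of energy makes the expected number of uses of each move a smooth function of the level. These functions are close to piecewise polynomials, whose coefficients we find by linear programming.

**Related work.** Almost-sure energy-parity is in $\mathsf{NP}\cap\mathsf{coNP}$ also for turn-based stochastic games [3]. The qualitative problems are at least as hard as mean-payoff games [1], for which polynomial algorithms have recently been given (see [10], which builds on work of OpenAI). We use no algorithm for such games. Special cases of our problem include minimising the termination probability of one-counter MDPs [5], solvency games [9], and reaching a target within a budget [7]. For one-counter Markov chains, which have no controller, time polynomial in $\log(1/\varepsilon)$ is possible [8].

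We borrow several ideas. Section IV follows the analysis of limit values in [1] and of end components in [11]. Smoothing by averaging shifted solutions is familiar from Krylov's work on Bellman equations [12]. Restricting the linear program of an MDP to polynomials goes back to [13], and rounding monotone functions to few steps is used in [14]. Section VII uses the replacement of Büchi conditions by rare jumps to a target from [15].

**Outline of the Paper.** Section II fixes notation and Section III states the results. Sections IV and V provide two tools, for high energy levels and for long runs. Section VI contains the approximation scheme, for a stopping problem without priorities. Section VII reduces energy-parity to that problem. Section VIII removes the additive error, and Section IX proves the lower bounds.

## II. Notations

**Markov Decision Processes.** An MDP $\mathcal M$ has a finite set $V$ of states, each with a priority in $\mathbb N$, and a finite set $A$ of *moves*. A move $a$ has a source $\mathrm{src}(a)\in V$ and a finitely supported rational distribution $P_a$ on $\mathbb Z\times V$. A pair $(c,t)$ in the support is an *outcome*, with cost $c$ and target $t$. Every state is the source of some move. To recover the model of [1], make each edge out of a controlled state a move, and give each probabilistic state a single move.

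We write $|\mathcal M|$ for the size of $\mathcal M$ with all numbers in binary. Let $q=|V|$, let $W\ge1$ bound the absolute values of the costs, let $p$ be the least probability of an outcome, and put $\pi=p^q$.

**Configurations and Strategies.** A *configuration* $(t,n)\in V\times\mathbb Z$ consists of a state and a *level*. An outcome $(c,t')$ changes it to $(t',n+c)$. Strategies may randomise and depend on the history. A strategy is *positional* if it is deterministic and depends only on the current configuration. A *bottom class* of a positional strategy is a finite bottom strongly connected component of its Markov chain on configurations.

A strategy produced by an algorithm is *succinct* if its memory consists of polynomially many bits, and the probability of each move and memory update is computable in polynomial time. The polynomial is in the same parameters as the running time.

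**Objectives.** A run *fails* if it reaches a negative level, or if the least priority that it sees infinitely often is odd. Let $u(t,n)$ be the infimum, over all strategies, of the probability of failure from $(t,n)$. Thus $u(t,k)=1-\mathrm{Val}_t(\mathsf{EN}(k)\cap\mathsf{PAR})$ in the notation of [1]. The function $u$ is non-increasing in the level and equals $1$ at negative levels.

A *step function* $x:V\times\mathbb Z\to[0,1]\cap\mathbb Q$ is non-increasing in the level, equals $1$ at negative levels, and takes finitely many values. It is stored by listing its *breakpoints*, the levels $b$ with $x(t,b)<x(t,b-1)$ for some $t$, and its values there. We take error parameters to be reciprocals of positive integers.

**Standard Facts.** We use Bellman's principle without comment, together with the following.

- **(F1)** A finite MDP with a parity objective has a deterministic memoryless strategy that is optimal from every state [16]. This includes MDPs with terminal payoffs in $[0,1]$. For reachability, such a strategy and the values are computable in polynomial time.
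- **(F2)** An *end component* is a non-empty set $F$ of moves whose outcomes all lead to sources of moves in $F$, and whose graph is strongly connected. Under any strategy, almost surely the moves used infinitely often form an end component, and all of their outcomes occur infinitely often. The maximal end components within a given set of moves are computable in polynomial time [17].
- **(F3)** Consider a feasible linear program with finite optimum and polynomially many variables, whose objective and individual constraints have polynomial size. Suppose that for each rational point one can find a violated constraint, if there is one, in polynomial time. Then an optimal rational solution is computable in polynomial time [18, Theorem 6.4.9].

## III. Failure Probabilities under Energy Constraints

**Example 1.** Let $\delta=2^{-m}$ and let all priorities be $0$. The controller starts at level $0$ and may charge repeatedly. Charging gains one unit, but with probability $\delta^2$ it leads to a sink that drains the battery. She may also leave for good to a random walk that goes up with probability $(1+\delta)/2$ and down otherwise. Leaving at level $n$ fails with probability
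$$1-(1-\delta^2)^n\Bigl(1-\bigl(\tfrac{1-\delta}{1+\delta}\bigr)^{n+1}\Bigr).$$
This is $O(m\delta)$ for $n=m/\delta$, but it is bounded away from $0$ for $n\le1/\delta$. So the objective does not hold limit-surely, the optimal failure probability is tiny, and only exponentially high levels reveal this.

Our main result is the following.

**Theorem 2.** *Given a finite MDP $\mathcal M$ and $\varepsilon,\tau\in(0,1]$, one can compute the following in deterministic time polynomial in $|\mathcal M|$, $1/\varepsilon$ and $\log(1/\tau)$:*

1. *a step function $x$ with $u\le x\le(1+\varepsilon)u+\tau$;*
2. *succinct randomised strategies that fail from each $(s,k)$ with probability at most $x(s,k)$.*

**Theorem 3.** *Given a finite MDP $\mathcal M$, a state $s$, $k\in\mathbb N$ and $\varepsilon\in(0,1]$, one can compute a rational $z$ with*
$$u(s,k)\le z\le(1+\varepsilon)\,u(s,k)$$
*in deterministic time polynomial in $|\mathcal M|$, $W$, $k$ and $1/\varepsilon$. If $z>0$, one also obtains a succinct randomised strategy that fails with probability at most $z$.*

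**Theorem 4.** *The following problems are NP-hard, even if all priorities are $0$.*

1. *Given $\mathcal M$ with $W=1$, a state $s$, and $m$ in unary, compute $u(s,0)$ up to an additive error $2^{-m}$.*
2. *Given $\mathcal M$, $s$, and $k,m$ in binary, distinguish $u(s,k)\le2^{-m}$ from $u(s,k)\ge4\cdot2^{-m}$. This is hard both for $W=1$ and for $k=0$.*

**Remark 5.** In Theorem 3, $z=0$ holds exactly if the objective holds limit-surely. Our polynomials have a higher degree than the one in [1], so the gain lies in what is computed. We prove nothing new about almost-sure winning.

The three theorems are proved in Sections VII, VIII and IX.

## IV. Limit Values

We first determine $u$ at high levels.

**Definition 6.** Let $F$ be an end component. A *circulation* on $F$ is a map $\varphi:F\to\mathbb R_{\ge0}$ such that $\sum_{\mathrm{src}(a)=t}\varphi(a)=\sum_{a,c}\varphi(a)P_a(c,t)$ for all states $t$. For $b:V\to\mathbb R$, the *$b$-increment* of an outcome $(c,t)$ of a move $a$ is $c+b(t)-b(\mathrm{src}(a))$. We call $F$

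- *positive* if some circulation has $\sum_{a,c,t}\varphi(a)P_a(c,t)\,c>0$,
- *flat* if, for some $b$, all $b$-increments in $F$ are zero, and
- *good* if it is positive or flat, and its least priority is even.

Let $G$ be the set of states on good end components. Let $1-y(t)$ be the maximal probability of reaching $G$ from $t$, ignoring energy.

If $F$ is not positive, Farkas' lemma gives a function $b_F$ under which every move of $F$ has expected increment at most $0$. Linear programming decides which case applies and finds the circulation or $b_F$.

**Lemma 7.**

1. *We have $y(t)\le u(t,n)$ for all $t,n$. No move decreases $y$ in expectation. If $y(t)>0$, then $y(t)\ge\pi$.*
2. *Given $\theta\in(0,1]$, in time polynomial in $|\mathcal M|$ and $\log(1/\theta)$ one can compute $y$, an integer $N\ge1$, and a succinct strategy that fails with probability at most $y(t)+\theta$ from every $(t,n)$ with $n\ge N$.*

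*Proof.* (1) Fix an end component $F$ that is not positive, and a time $i$. From time $i$ until the run uses a move outside $F$ or reaches a negative level, the level plus $b_F$ of the state is a supermartingale that is bounded below. It converges almost surely. Its increments take finitely many values, so they are eventually zero. By (F2), almost every run that does not fail therefore ends in a good end component. This gives $y\le u$.

The second claim is Bellman's inequality. For the third, fix an optimal memoryless strategy for reaching $G$. If it misses $G$ with positive probability, then some simple path in its Markov chain avoids $G$ and ends in a state from which the chain cannot reach $G$. That path has probability at least $\pi$.

(2) For each even priority $j$, consider the maximal end components $F$ on the states of priority at least $j$ that contain priority $j$. If $F$ is positive, list it. Otherwise keep the moves of $F$ whose $b_F$-increments are all zero, and list their maximal end components that contain priority $j$.

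All listed components are good. They also cover $G$. To see this, let $F'$ be good with least priority $j$. It lies in one of the components $F$. If $F$ is not positive, then neither is $F'$, so $F'$ is flat with some witness $b$. No move of $F'$ increases $b_F-b$ in expectation. Hence the states of $F'$ where $b_F-b$ is minimal are closed under $F'$, and $b_F-b$ is constant on $F'$. So $F'$ lies in a listed component. We obtain $G$, and then $y$ by (F1).

The strategy first plays optimally to reach $G$. Put $\ell=q\lceil2/(\pi\theta)\rceil$. The probability that it reaches $G$, but needs more than $\ell$ steps, is at most $(1-\pi)^{\ell/q}\le\theta/2$. On reaching $G$ it chooses a listed component and stays there.

In a flat component it chooses moves uniformly. Parity then holds almost surely, and the level never drops by more than $qW$.

In a positive component, add a large multiple of a circulation of positive cost to the stationary move frequencies of the uniform strategy. This gives a circulation of positive cost, full support and polynomial size. The strategy chooses moves in proportion to it. The resulting chain is irreducible, satisfies parity almost surely, and has mean cost $\mu>0$. By solving linear equations we find $b$ such that the expected $b$-increment is $\mu$ in every state.

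Put $D=2W+2\max|b|$. The $b$-increments minus $\mu$ are martingale differences bounded by $D$. Starting at level at least $D+z$, Azuma's inequality bounds the probability of ever reaching a negative level by
$$\sum_{i\ge1}\exp\Bigl(-\frac{(z+\mu i)^2}{2D^2i}\Bigr)\le\frac{2D^2}{\mu^2}\,e^{-z\mu/D^2}\le\frac{2D^4}{\mu^3z}.$$
For $z=4D^4/(\mu^3\theta)$ this is $\theta/2$. It suffices to let $N$ exceed $(\ell+q)W$ by the largest of the numbers $D+z$. ∎

Thus $1-y$ is the limit value of [1].

## V. Pumping

A positional strategy may need exponentially many steps, in the number of configurations, to leave a set of configurations. The next lemma shows that this happens only if the controller can gain energy quickly and almost without risk.

**Lemma 8.** *Let $\mathcal N$ be a set of at most $X$ configurations with non-negative levels, and let $\sigma$ be a positional strategy with no bottom class inside $\mathcal N$. For every $\Gamma\ge1$, one of the following holds.*

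- *(a) From every configuration in $\mathcal N$, $\sigma$ leaves $\mathcal N$ after at most $X\Gamma/\pi$ moves in expectation.*
- *(b) There is $(t,n)\in\mathcal N$ such that, for every $i\ge1$, some procedure leads from $(t,n)$ to state $t$ at a level $\ge n+i$, unless it aborts. It aborts with probability at most $2i/\Gamma$ and uses at most $2iX/\pi$ moves in expectation. Each move is made in a configuration $(t',n'+j)$ with $(t',n')\in\mathcal N$ and $0\le j<i$.*

*Proof.* For $\alpha,\beta\in\mathcal N$, let $e(\alpha,\beta)<\infty$ be the expected number of visits to $\beta$ when starting in $\alpha$, before leaving $\mathcal N$. Then $e(\alpha,\beta)\le e(\beta,\beta)$. Choose $\gamma$ to maximise $e^*=e(\gamma,\gamma)$. The expected time to leave $\mathcal N$ is at most $Xe^*$, so (a) holds if $e^*\le\Gamma/\pi$. Assume $e^*>\Gamma/\pi$.

An *excursion* starts in $\gamma$ and ends when it returns to $\gamma$ or leaves $\mathcal N$. It leaves with probability $1/e^*<\pi$. A run from $\gamma$ makes $e^*$ excursions in expectation. By Wald's identity, an excursion therefore has expected length at most $X$.

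Take a shortest path in the chain from $\gamma$ out of $\mathcal N$. It has more than $q$ steps, since otherwise an excursion would leave with probability at least $\pi$. Among its first $q+1$ configurations, two have the same state. Call them $\alpha=(t,n)$ and $\beta=(t,n^+)$, where $n<n^+$. Each is visited by an excursion with probability at least $\pi$.

Consider the chain from $\alpha$ until it visits $\gamma$ or leaves $\mathcal N$. By the Markov property at the first visit of an excursion to $\alpha$, it leaves with probability at most $1/(\pi e^*)$ and takes at most $X/\pi$ expected steps. The same two bounds hold from $\gamma$ until the chain visits $\beta$ or leaves, because at most $1/\pi$ excursions are started in expectation.

So there is a *round* that leads from $\alpha$ to $\beta$, aborts with probability at most $2/\Gamma$, and takes at most $2X/\pi$ expected moves. The same decisions lead from $(t,n+j)$ to $(t,n^++j)$. Repeat such rounds until the total gain is at least $i$. At most $i$ rounds are needed, which gives (b). ∎

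## VI. Stopping Problems

**Definition 9.** A *stopping problem* consists of an MDP, an integer $N\ge1$ in binary, and a step function $g$ that is constant in the level from $N$ on. In a configuration $(t,n)$ the controller may stop and pay $g(t,n)$. If $n\ge0$, she may make a move instead. Never stopping costs $1$. Let $v(t,n)$ be the least expected payment. We require $v(t,n)\ge g(t,N)$ for all $t,n$.

By this requirement, stopping is optimal from level $N$ on. Hence (F1) gives an optimal positional strategy. The function $v$ is non-increasing in the level, so we may allow the controller to discard energy without changing $v$.

**Theorem 10.** *Given a stopping problem and $\varepsilon,\tau\in(0,1]$, one can compute a step function $x$ with $v\le x\le(1+\varepsilon)v+\tau$, and succinct strategies that attain it: from each $(t,n)$ they stop almost surely and pay at most $x(t,n)$ in expectation. The time is polynomial in the size of the problem, $1/\varepsilon$ and $\log(1/\tau)$.*

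We prove this through Lemmas 12 to 14. Let $\delta\in(0,1]$ be a parameter to be fixed later, and put $\eta=\delta\tau/3$. The *grid* consists of the numbers $\min\{1,\tau((1+\delta)^i-1)\}$ for $i\ge0$. Rounding $z\in[0,1]$ up to the grid gives a number $z^\uparrow$ with
$$z^\uparrow+\tau\le(1+\delta)(z+\tau).\tag{1}$$
Let $B=O(q\,\delta^{-1}\log(2/\tau))$ be $q$ times the size of the grid. It bounds the number of jumps, summed over all states, of a step function with values in the grid.

**Definition 11.** For $h\in\mathbb N$ and $R\ge1$, an *$(h,R)$-estimate* is a step function $x$ with values in the grid, together with strategies that attain it, such that for all $t,n$
$$x(t,n+h)+\tau\le R\,(v(t,n)+\tau),\qquad x(t,n)+\tau\le R\,(g(t,n)+\tau).\tag{2}$$
A configuration $(t,n)$ is *steep* if $n\ge0$ and $x(t,n)>x(t,n+h)$.

Fix an $(h,R)$-estimate $x$ with $h\ge1$. A steep configuration has its level in $[b-h,b-1]$ for some breakpoint $b$, and there are at most $Bh$ of them. At all other configurations, $x+\tau\le R(v+\tau)$ holds already.

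A *plan* is a strategy that moves only at non-negative levels, discards nothing, and stops almost surely. Its *price* is the expected value of $x$ where it stops. A plan from $\alpha$ is *adequate* if it moves only at levels within distance $h$ of a breakpoint, and its price $z$ satisfies $z+\tau\le R(v(\alpha)+\tau)+\eta$.

**Lemma 12.** *From every configuration there is an adequate plan with at most $T=4Bh^2/(\pi\eta)$ moves in expectation.*

*Proof.* Let $\mathcal N$ be the set of configurations that have no adequate plan with at most $T/2$ expected moves. By (2), stopping at once is adequate at a configuration that is not steep or has $v=g$. So all configurations in $\mathcal N$ are steep and have $v<g\le1$.

Let $\sigma$ be an optimal positional strategy. It makes a move everywhere in $\mathcal N$. It has no bottom class inside $\mathcal N$, since $v$ would be $1$ there. Apply Lemma 8 with $X=Bh$ and $\Gamma=2h/\eta$.

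Suppose (b) holds for $(t,n)$. Run the procedure with $i=h$, and stop when it ends or aborts. This plan has price at most $x(t,n+h)+\eta$, so it is adequate by (2). It uses at most $2Bh^2/\pi\le T/2$ expected moves, which contradicts $(t,n)\in\mathcal N$.

So (a) holds, and $\sigma$ leaves $\mathcal N$ after at most $T/2$ expected moves. The expectation of $v$ is unchanged by these moves. Continuing with an adequate plan of at most $T/2$ expected moves proves the claim. ∎

The number $T$ is large, but $\log T$ is polynomial. This is enough for the following smoothing step.

**Lemma 13.** *Let $r\ge9$, $w\ge1$ and $f:\mathbb Z\to[0,T]$. Let $S$ be the sum of $r$ independent variables, each uniform on $\{0,\dots,w-1\}$, and put $\bar f(n)=\mathbb E f(n-S)$. On any interval of at most $w$ integers, $\bar f$ is within $2^{-r}T$ of a polynomial of degree less than $r$.*

*Proof.* Let $\Delta f(n)=f(n+1)-f(n)$ and $Kf(n)=\frac1w\sum_{j=0}^{w-1}f(n-j)$. These operators commute, and $\bar f=K^rf$. Since $\Delta Kf(n)=(f(n+1)-f(n+1-w))/w$, we have $|\Delta^r\bar f|\le(2/w)^rT$.

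Let $n_0$ be the left end of the interval. Subtract from $\bar f$ its Newton polynomial $\sum_{i<r}\binom{n-n_0}{i}\Delta^i\bar f(n_0)$. The differences of order less than $r$ of the remainder vanish at $n_0$. Summing $r$ times bounds the remainder at $n_0+j$, for $0\le j<w$, by
$$\binom jr(2/w)^rT\le2^rT/r!\le2^{-r}T.\qquad∎$$

Put $d=\lfloor h/4\rfloor$. An *anchor* is a configuration $(s,\ell)$ such that $d+1$ divides $\ell$, and $(s,n)$ is steep for some $n\in[\ell-d,\ell]$. There are at most $5B$ anchors.

**Lemma 14.** *For each anchor $(s,\ell)$ one can compute $z\in[0,1]$ with*
$$z+\tau\le R\,(v(s,\ell)+\tau)+3\eta,$$
*and a strategy from $(s,\ell+d)$ that stops almost surely, such that the expectation of $x$ where it stops is at most $z$. The strategy discards energy once, and then depends only on the current configuration. The time is polynomial in the sizes of $\mathcal M$ and $x$, and in $B$, $\log h$ and $\log(1/\eta)$.*

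*Proof.* Let $I_0$ consist of the non-negative integers in the intervals $[b-h,b+2h]$, where $b$ ranges over the breakpoints. It contains $[\ell,\ell+d]$. Let $I$ be the union of $I_0$ and its translates $I_0+c$ by the costs $c$ of $\mathcal M$. Put
$$\zeta=\frac{\eta}{q|I|},\qquad\zeta'=\frac{\zeta}{2|A|+2}.$$
Let $r\ge9$ be least with $2^{-r}T\le\zeta'$, and put $w=1+\lfloor d/r\rfloor$. Then $r$ is polynomial, $r(w-1)\le d$, and $w\ge h/(4r)$.

*The program.* We look for the following functions of the level:

- $m_a$ on $I_0$, for each move $a$, counting uses of $a$;
- $m_t$ on $I$, for each state $t$, counting stops in $t$;
- $\iota$ on $[\ell,\ell+d]$, describing the initial level.

Each function is zero outside its domain. Cut each domain into blocks of at most $w$ consecutive integers. Since $w\ge h/(4r)$, polynomially many blocks suffice. On each block we require the function to be a polynomial of degree less than $r$. The coefficients of these polynomials are the variables.

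We minimise $\sum_{t,n}x(t,n)\,m_t(n)$. The constraints say that all functions are non-negative at all integers, that $\sum_n\iota(n)\ge1$, and that for all $t\in V$ and $n\in I$
$$[t=s]\,\iota(n)+\sum_{a,c}P_a(c,t)\,m_a(n-c)\ \le\ \zeta+m_t(n)+\sum_{\mathrm{src}(a)=t}m_a(n).\tag{3}$$

*A good solution exists.* Take the plan of Lemma 12 from $(s,\ell)$. Let $f_a(n)$ be the expected number of times that it uses $a$ at level $n$. Let $f_t(n)$ be the probability that it stops in $(t,n)$, and let $f_\iota$ be the indicator of $\ell$. These functions are bounded by $T$. They satisfy (3) at every integer $n$, with equality and without the term $\zeta$.

These equations are linear and invariant under a common shift of all functions. So they also hold for the smoothed functions $\bar f_a,\bar f_t,\bar f_\iota$ of Lemma 13. The shift $S$ lies in $[0,d]$. Hence the smoothed functions vanish outside the prescribed domains. As $x$ is non-increasing, their objective value is at most the price of the plan.

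On each block, replace each smoothed function by its approximating polynomial plus $\zeta'$. This raises every value by an amount in $[0,2\zeta']$. The left side of (3) grows by at most $2\zeta'(|A|+1)=\zeta$, and the right side does not decrease. The objective grows by at most $2\zeta'q|I|\le\eta$. So the program is feasible, and its optimum is at most the price of the plan plus $\eta$.

*Every solution gives a strategy.* Discard energy down to a level drawn in proportion to $\iota$. Let $o(t,n)$ be the right side of (3). In $(t,n)$, choose each move $a$ with source $t$ with probability $m_a(n)/o(t,n)$, and stop otherwise. The level stays in $I$, and moves occur only in $I_0$.

By (3) and induction on $i$, the expected number of visits to $(t,n)$ during the first $i$ steps is at most $o(t,n)$. So the strategy stops almost surely, and it stops in $(t,n)$ with probability at most $\zeta+m_t(n)$. The expectation of $x$ where it stops is therefore at most the objective value plus $\eta$. Let $z$ be the optimum plus $\eta$, or $1$ if that is smaller. Since the plan was adequate, $z$ satisfies the claimed bound.

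*Solving the program.* Sums of powers over an interval have closed forms. Thus the objective and each constraint have polynomial size and are computable in polynomial time. The objective is non-negative on feasible points.

Fix rational values for the variables. Apart from $\sum_n\iota(n)\ge1$, the constraints then split into polynomially many statements of one form: a given polynomial in $n$ of degree less than $r$ is non-negative at all integers of a given interval. To test such a statement, locate the real roots to within $1$ by Sturm sequences and bisection. Then evaluate the polynomial at the ends of the interval and at the integers next to the roots. This finds a violated constraint if there is one, so (F3) applies. ∎

*Proof of Theorem 10.* Put $J=\lceil\log_2(N+1)\rceil$ and $\delta=\varepsilon/(4J+2)$. The function $g^\uparrow$ is attained by stopping at once. By (1) and Definition 9, it is an $(N,1+\delta)$-estimate.

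Given an $(h,R)$-estimate $x$ with $h\ge1$, compute the numbers $z(s,\ell)$ of Lemma 14 for all anchors. Let $x'(s,n)$ be the minimum of $x(s,n)$ and all $z(s,\ell)^\uparrow$ with $\ell+d\le n$. This is a step function with values in the grid. To attain a new value, discard energy down to $\ell+d$ and follow the strategy of Lemma 14. Where that strategy would stop, continue with one that attains $x$.

We claim that $x'$ is a $(2d,(1+\delta)^2R)$-estimate. The second inequality of (2) follows from $x'\le x$. So does the first, at configurations that are not steep for $x$. If $(s,n)$ is steep, there is an anchor $(s,\ell)$ with $n\le\ell\le n+d$. Using (1), $3\eta=\delta\tau$ and $v(s,\ell)\le v(s,n)$, we get
$$x'(s,n+2d)+\tau\le z(s,\ell)^\uparrow+\tau\le(1+\delta)^2R\,(v(s,n)+\tau).$$

Since $2d\le h/2$, at most $J$ such refinements give a $(0,R)$-estimate with $R\le(1+\delta)^{2J+1}\le e^{\varepsilon/2}\le1+\varepsilon$. It satisfies $x\le(1+\varepsilon)v+\tau$, and $v\le x$ because $x$ is attained.

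A refinement raises the largest breakpoint by at most $h/2$, so all breakpoints stay in $[0,2N]$. All values stay in the grid. Hence all estimates have polynomial size and the total time is polynomial. The final strategies remember only which of the at most $5BJ$ programs is in use, and the current level within its set $I$. So they are succinct. ∎

## VII. Approximate Energy-Parity

Lemma 7 tells the controller what to do at high levels. She may also win while staying at low levels forever. Call a bottom class of a positional strategy a *winning class* if its levels are non-negative and its least priority is even. We do not compute the winning classes. It suffices to find thresholds that lie below them and at which failure is still very unlikely.

**Lemma 15.** *Given $\theta\in(0,1]$, in time polynomial in $|\mathcal M|$ and $\log(1/\theta)$ one can compute $\kappa:V\to\mathbb N\cup\{\infty\}$ such that*

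1. *$\kappa(t)\le n$ for every $(t,n)$ in a winning class, and*
2. *$u(t,\kappa(t))\le\theta$ whenever $\kappa(t)$ is finite.*

*Proof.* Take $N$ from Lemma 7 for the error $\theta/4$. Put
$$\Gamma=8N/\theta,\qquad T=qN\Gamma/\pi,\qquad\xi=\theta/(4T).$$
For each even priority $j$, let $U_j$ be the set of states that have $y=0$ and priority at least $j$. Define an MDP $\mathcal M_j$ as follows. States outside $U_j$ become sinks. Each move from a state of $U_j$ with priority $j$ is diverted with probability $\xi$, at cost $0$, to a new sink $\top$.

Stopping costs $0$ in $\top$ at non-negative levels, and in $U_j$ at levels $\ge N$. Elsewhere it costs $1$. This is a stopping problem, and we call its value $v_j$. By Theorem 10 we compute $x_j$ with $v_j\le x_j\le2v_j+\theta/4$. Let $\kappa(t)$ be the least $n$ such that $x_j(t,n)\le\theta/4$ for some $j$, or $\infty$ if there is none.

(1) A winning class with least priority $j$ has $u=0$, so its states lie in $U_j$. In $\mathcal M_j$, its strategy reaches $\top$ almost surely. Thus $v_j=0$ and $x_j\le\theta/4$ on the class.

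(2) We show that $v_j(\alpha)\le\theta/4$ implies $u(\alpha)\le\theta$. Let $\mathcal N$ be the set of configurations of $\mathcal M$ with $v_j<1$ and $u>\theta/2$. They have their states in $U_j$ and, by Lemma 7, their levels in $[0,N-1]$. An optimal positional strategy $\sigma$ for $v_j$ makes a move everywhere in $\mathcal N$. Use the corresponding moves in $\mathcal M$.

There is no bottom class inside $\mathcal N$. One that contains priority $j$ would have $u=0$, and any other would have $v_j=1$. Apply Lemma 8 in $\mathcal M$ with $X=qN$. In case (b), the procedure with $i=N$ followed by the strategy of Lemma 7 fails with probability at most $\theta/4+\theta/4$. This contradicts the definition of $\mathcal N$. So $\sigma$ leaves $\mathcal N$ after at most $T$ expected moves.

If $\alpha\notin\mathcal N$, we are done. Otherwise couple the runs of $\sigma$ from $\alpha$ in $\mathcal M$ and in $\mathcal M_j$ until they leave $\mathcal N$. They differ with probability at most $\xi T=\theta/4$. The run in $\mathcal M_j$ leaves to a configuration with $v_j=1$ with probability at most $v_j(\alpha)\le\theta/4$. Hence, with probability at least $1-\theta/2$, the run in $\mathcal M$ leaves to a configuration with $u\le\theta/2$. This gives $u(\alpha)\le\theta$. ∎

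**Definition 16.** Given $\tau$, take $N$ from Lemma 7 for the error $\tau/4$. Then take $\kappa$ from Lemma 15 for $\theta=\tau/(4N)$. A move from $t$ is *tight* if $\kappa(t)$ is finite and all of its outcomes $(c,t')$ satisfy $\kappa(t)+c=\kappa(t')$. Let $Z$ be the set of states on end components of tight moves whose least priority is even. Define
$$g(t,n)=\begin{cases}0&\text{if }t\in Z\text{ and }n\ge\kappa(t),\\ y(t)&\text{if }n\ge N,\\ 1&\text{otherwise.}\end{cases}$$

The set $Z$ is computable in polynomial time, by applying (F2) once for each even priority. In the first case the controller wins almost surely by choosing uniformly among the moves of such an end component. So $y=0$ on $Z$, and the first two cases agree where they overlap. We have $g\ge y$, and no move decreases $y$ in expectation. Hence the value $v$ satisfies $v(t,n)\ge y(t)=g(t,N)$, and we have defined a stopping problem on $\mathcal M$.

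**Lemma 17.** *The value of this stopping problem satisfies $v\le u+\tau/4$.*

*Proof.* We show for $i=N,N-1,\dots,0$ that
$$v(t,n+i)\le u(t,n)+(N-i)\theta\quad\text{for all }t,n.\tag{4}$$
The case $i=0$ is the claim. Inequality (4) is trivial for $n<0$. It follows from $y\le u$ whenever $n+i\ge N$. This settles $i=N$.

Let $i<N$. Consider the finite MDP on the levels $0,\dots,N-1$ in which a run ends on reaching any other level, and then fails with the probability given by $u$. Its optimal failure probabilities are $u$. Let $\sigma$ be an optimal positional strategy for it.

Almost surely, $\sigma$ leaves these levels or enters a bottom class, and the expectation of $u$ is unchanged up to that moment. The controller can make the same moves with $i$ extra units of energy. So it suffices to prove (4) at the configurations reached then. Those outside the levels $0,\dots,N-1$ were treated above. A bottom class that is not winning has $u=1$.

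It remains to consider a winning class $C$. By Lemma 15, $n\ge\kappa(t)$ for all $(t,n)\in C$. If equality holds throughout $C$, then the moves of $\sigma$ on $C$ form an end component of tight moves. The states of $C$ then lie in $Z$, and the left side of (4) is $0$.

Otherwise $\sigma$ leads almost surely from anywhere in $C$ to some $(t,n)\in C$ with $n>\kappa(t)$. By the induction hypothesis and Lemma 15,
$$v(t,n+i)\le v(t,\kappa(t)+i+1)\le u(t,\kappa(t))+(N-i-1)\theta\le(N-i)\theta.$$
So (4) holds on all of $C$. ∎

*Proof of Theorem 2.* Apply Theorem 10 to the problem of Definition 16, with errors $\varepsilon$ and $\tau/4$. By Lemma 17, the result $x_0$ satisfies
$$x_0\le(1+\varepsilon)(u+\tau/4)+\tau/4\le(1+\varepsilon)u+3\tau/4.$$

Follow a strategy that attains $x_0$, and ignore any energy that it discards. Suppose that it stops in $(t,n)$. In the first case of Definition 16, continue in an end component of tight moves with even least priority. In the second case, continue with the strategy of Lemma 7. Otherwise continue with any memoryless strategy. In each case the conditional probability of failure is at most $g(t,n)+\tau/4$.

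The combined strategy is succinct, and it fails with probability at most $x=\min\{1,x_0+\tau/4\}$. Hence $u\le x\le(1+\varepsilon)u+\tau$. ∎

## VIII. Limit-Sure Energy-Parity

To remove the additive error, we show that a positive failure probability cannot be too small. The argument is a quantitative form of the reduction to a finite MDP in [1, Section VII].

**Lemma 18.** *For every state $s$ and $k\in\mathbb N$, either $u(s,k)=0$ or $u(s,k)\ge\pi^{k+qW+2}$.*

*Proof.* By Lemma 7 we may assume $y(s)=0$. Put $H=k+qW$. Let $\mathcal B$ be the finite MDP on the configurations with $y=0$ and level in $[0,H]$. A step to a negative level, or to a state with $y>0$, loses. Any other step above $H$ wins. Infinite runs are judged by parity.

Suppose that $(s,k)$ is not almost-surely winning in $\mathcal B$. Under an optimal positional strategy, some path of at most $q(H+1)$ steps then loses or enters a losing bottom class. So every strategy loses $\mathcal B$ with probability at least $\pi^{H+1}$. By Lemma 7, a run that loses $\mathcal B$ fails in $\mathcal M$ with conditional probability at least $\pi$. This gives the lower bound.

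Now suppose that $(s,k)$ is almost-surely winning in $\mathcal B$. The winning configurations are upward closed in the level, so they are described by one threshold per state. The threshold of $s$ is at most $k$. Hence one of the $q$ intervals $(k+iW,\,k+(i+1)W]$, $0\le i<q$, contains no threshold. Call it $(\ell,\ell+W]$.

Follow a positional strategy that wins $\mathcal B$ almost surely from all winning configurations. Whenever the level exceeds $\ell$, set the excess aside and continue from level $\ell$. By the choice of $\ell$, the configuration is still winning. Fix $\theta>0$ and take $N$ from Lemma 7. Once $N$ units have been set aside, switch to the strategy of that lemma, which fails with probability at most $\theta$.

A run that never switches eventually stops setting energy aside, so it satisfies parity almost surely. Thus $u(s,k)\le\theta$ for every $\theta>0$. ∎

*Proof of Theorem 3.* Let $\beta$ be the largest power of $2$ with $\beta\le\pi^{k+qW+2}$. Then $\log(1/\beta)$ is polynomial in $|\mathcal M|$, $W$ and $k$. Apply Theorem 2 with errors $\varepsilon/2$ and $\tau=\varepsilon\beta/2$.

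If $x(s,k)<\beta$, then $u(s,k)=0$ by Lemma 18, and we return $0$. Otherwise $u(s,k)>0$, because $\tau<\beta$. Then $u(s,k)\ge\beta$, so $x(s,k)\le(1+\varepsilon)u(s,k)$. We return $x(s,k)$ and its strategy. ∎

## IX. Lower Bounds

We reduce from 3-SAT, using the standard encoding of assignments by residues. Give the variables the first primes, and let $\Pi$ be their product. A number $n$ makes a variable true if the variable's prime divides $n$. Every assignment is encoded by some $n<\Pi$.

Suppose there are $C$ clauses. Let $\chi_j(n)\in\{0,1\}$ say whether $n$ satisfies clause $j$, and let $\chi(n)$ be the average of these values over $j$. Each $\chi_j$ is periodic, and its period divides a product of three of the primes.

For $\rho\in(0,1)$ we build a *test*. It chooses a clause $j$ uniformly and proceeds in rounds $i=0,1,\dots$. In round $i$ it loses one unit of energy and continues with probability $\rho^{1+\chi_j(i)-\chi_j(i-1)}$, where $\chi_j(-1)$ is read as $0$. Otherwise it moves to a safe sink with a loop of cost $0$. By periodicity, polynomially many states suffice. The exponents telescope, so from level $n$ the test fails with probability
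$$\rho^{n+1}\bigl(1-(1-\rho)\chi(n)\bigr).\tag{5}$$

*Proof of Theorem 4.* (1) Put $\delta=1/(4C\Pi^2)$ and $\rho=1-\delta$. The initial state $s$ has two moves. The first gains one unit and stays in $s$ with probability $\rho$, and otherwise enters a sink with a loop of cost $-1$. The second goes to the safe sink or to the test, each with probability $1/2$.

By (5), starting at level $0$ and leaving at level $n$ succeeds with probability
$$\tfrac12-\tfrac12(1-\rho^n)^2+\tfrac12\rho^{2n}\delta\bigl(1+\rho\chi(n)\bigr).$$
Never leaving fails almost surely. If the formula is unsatisfiable, the displayed number is at most $\frac12+\delta-\delta/(2C)$ for every $n$. If some $n<\Pi$ satisfies the formula, then for this $n$ it is at least
$$\tfrac12-\tfrac12n^2\delta^2+\delta\bigl(1-(2n+1)\delta\bigr)\ge\tfrac12+\delta-\Pi^2\delta^2=\tfrac12+\delta-\delta/(4C).$$
So polynomially many bits of $u(s,0)$ decide satisfiability.

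(2) Put $e=\lceil\log_2(4C)\rceil$, $\rho=2^{-e}$ and $k=\Pi$. The first move of $s$ now loses one unit and stays in $s$ with probability $\rho$, and otherwise goes to the safe sink. The second move enters the test.

Entering the test at level $n\in[0,k]$ fails with overall probability $\rho^{k+1}(1-(1-\rho)\chi(n))$. Never entering it fails with probability $\rho^{k+1}$. If the formula is satisfiable, then $u(s,k)=\rho^{k+2}$. Otherwise $u(s,k)\ge\rho^{k+1}/C\ge4\rho^{k+2}$. Take $m=e(k+2)$. This instance has $W=1$. For initial energy $0$, prefix a move of cost $\Pi$. ∎

## X. Conclusions and Future Work

The optimal failure probability of a finite energy-parity MDP can be approximated without enumerating its energy levels. A factor $1+\varepsilon$ with an exponentially small additive term takes time polynomial in the input and $1/\varepsilon$. A pure factor $1+\varepsilon$, which includes the limit-sure problem, takes pseudo-polynomial time. By Theorem 4, neither the dependence on $1/\varepsilon$ nor the unary encoding in the second result can be avoided unless $\mathsf P=\mathsf{NP}$.

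Our smoothing step relies on the fact that an average of the controller's flows is again a flow. It does not extend directly to an opponent who sees the energy level, so we leave the corresponding question for stochastic games open. We also do not know whether deterministic strategies with the guarantee of Theorem 2 can be constructed in the same time.
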